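# Worse than trivial: the limit law of finite-sample solutions in bipartite top ranking

Claude

*Autonomous unpublished manuscript*

**Abstract** Bipartite top ranking asks for a scorer whose highest-scoring instances are mostly positive. A standard method minimises a surrogate to the fraction of positives at the top (PTop). Menon (2019) proved that, on a finite instance space, the population minimiser is constant on all noisy instances, and asked how finite-sample minimisers behave. We answer this for Matérn kernel scorers of integer Sobolev order, in every dimension and for both convex and non-convex losses. We find the exact rate at which the minimiser becomes constant, and the limit law of its deviation from that constant. The deviation is a universal noise multiplied by a negative power of the instance density, and it alone determines the ranking. Consequently, the learned ranking is inconsistent for *every* noisy distribution with continuous class densities and informative labels, and it can be far worse than that of a constant scorer.

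**Keywords** Bipartite ranking, positives at the top, kernel methods, obstacle problems

## 1 Trivial scorers and their rankings

In bipartite top ranking, a learner sees instances with binary labels and must order new instances so that positives come first. A prominent family of methods pushes the positives above the highest-scoring negative (Rudin, 2009; Agarwal, 2011; Rakotomamonjy, 2012; Li et al, 2014). The associated performance measure is the PTop.

Menon (2019, Proposition 1) exposed a defect of this approach. On a finite instance space, every Bayes-optimal scorer gives one common score to all instances whose class-probability $\eta$ lies in $(0,1)$. He argued that empirical minimisers must approach this trivial solution, and left their analysis open. The closest later result that we know is due to Adam et al (2020). They show that zero minimises the empirical risk over *linear* scorers under deterministic conditions, for instance when the positives lie in the convex hull of the negatives.

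Neither result says what ranking a flexible learner produces. With a strictly positive definite kernel, distinct instances have linearly independent features, so the convex hull condition fails on continuous data. Moreover, a ranking is unchanged by rescaling the scores. The scorers $\eta/N$ converge to a constant, yet each ranks optimally. One must therefore find the *next term* after the constant.

In this paper we find that term. Let $\hat f$ minimise the regularised PTop risk on $N$ samples in $\mathbb R^d$, over a Sobolev space of order $s$, with regularisation strength $\lambda_N$. At a noisy instance $x$ with marginal density $m(x)$, we show that

$$\lambda_N N^{2s/d}\Big(\hat f(x)-\max_j \hat f(x_j^-)\Big)\ \Longrightarrow\ \text{const}\cdot m(x)^{1-2s/d}\cdot U_{\eta(x)} .$$

The law of $U_{\eta(x)}$ depends only on $\eta(x)$, $s$ and $d$, and the limits at distinct instances are independent.

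Our two contributions are as follows.

**C1**: we extend Menon's characterisation to arbitrary instance spaces and to scorer classes closed under maxima (Proposition 1). We then refine its noisy case to an exact limit law for empirical kernel minimisers (Proposition 2), which is our main result.

**C2**: we deduce that the learned ranking is inconsistent for every noisy distribution with non-constant $\eta$ (Proposition 3), and that its head can consist of the *worst* instances (Proposition 4).

## 2 Background and notation

Table 1 lists the main symbols.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $P,Q$ | Class-conditionals | $\hat f$ | Empirical minimiser |
| $M,m$ | Marginal and its density | $\hat b$ | Highest negative score |
| $\eta,\pi$ | Class-probability, base rate | $\Xi^+,\Xi^-$ | Local positives, negatives |
| $\phi$ | Margin loss | $\square_L$ | The cube $[-L/2,L/2)^d$ |

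**Table 1** Notation.

**Distributions.** Let $D=(P,Q,\pi)=(M,\eta)$ be a distribution on $\mathcal X\times\{\pm1\}$, with $\pi\in(0,1)$. When $\mathcal X=\mathbb R^d$, call $x$ a *noisy point* if $P$ and $Q$ have densities near $x$ that are continuous and positive at $x$. We use these densities to define $m(x)>0$ and $\eta(x)\in(0,1)$. Call $D$ *noisy* if $M$-almost every point is noisy. Examples are two Gaussian classes, and a logistic model with any continuous marginal density.

**Risks and performance measures.** A *loss* is a non-increasing $\phi\colon\mathbb R\to\mathbb R_+$. For a measurable scorer $f$ with $b(f)\doteq\operatorname{ess\,sup}_Q f<\infty$, the PTop risk is

$$R_{\rm ptop}(f;D,\phi)\doteq\mathbb E_{\mathsf X\sim P}\,\phi\big(f(\mathsf X)-b(f)\big).$$

For a sample $\mathsf S\sim D^N$ with positives $x_1^+,\dots,x_{n_+}^+$ and negatives $x^-_1,\dots,x^-_{n_-}$, we write $R_{\rm ptop}(f;\mathsf S,\phi)$ for the risk under the empirical distribution.

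The quantity $\mathrm{AUC}(f)$ is the probability that a draw from $P$ outscores an independent draw from $Q$, with ties counting one half. The precision $\mathrm{Prec}_\tau(f)$ is the mean of $\eta$ over the highest-scoring fraction $\tau$ of $M$, with ties broken at random. A constant scorer has AUC $1/2$ and precision $\pi$.

**Kernel scorers.** Fix an integer $s>d/2$ and constants $c_0>0$ and $c_1,\dots,c_{s-1}\ge0$. Let $\mathcal H$ be the Sobolev space $H^s(\mathbb R^d)$ with norm

$$\|f\|_{\mathcal H}^2\doteq\int|\nabla^sf|^2+\sum_{k<s}c_k\int|\nabla^kf|^2 .$$

Up to normalisation, this includes the reproducing kernel Hilbert space of the Matérn kernel of smoothness $s-d/2$, with any bandwidth. For $d=s=1$ it gives the Laplace kernel. We study the kernel form of the methods of Agarwal (2011) and Li et al (2014):

$$\hat f\in\operatorname*{argmin}_{f\in\mathcal H}\ R_{\rm ptop}(f;\mathsf S,\phi)+\frac{\lambda_N}2\|f\|_{\mathcal H}^2,\qquad \hat b\doteq\max_j\hat f(x_j^-).\tag{1}$$

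We take any measurable choice of minimiser. Minimisers exist whenever $\phi$ is lower semicontinuous. We ignore the event, of vanishing probability, that a class is absent from $\mathsf S$.

## 3 The limit law of PTop optimisers

We first generalise the population result. We then introduce the random variable $U_\rho$ and state the limit law.

### 3.1 Optimal scorers on general instance spaces

The following elementary result assumes nothing about the loss beyond monotonicity.

**Proposition 1** *Pick any measurable space $\mathcal X$, distribution $D$ and loss $\phi$. Let $\mathcal F$ be a class of scorers with $b(f)<\infty$ that contains $0$ and is closed under adding constants and taking pairwise maxima. Let $\ell^*$ be the $P$-essential infimum of the family $\{\phi\circ f: f\in\mathcal F,\ b(f)\le0\}$. Then $f$ minimises $R_{\rm ptop}(\cdot;D,\phi)$ over $\mathcal F$ if and only if*

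$$\phi\big(f-b(f)\big)=\ell^*\quad P\text{-almost everywhere}.$$

*Further, $\ell^*=\phi(0)$ holds $P$-almost everywhere on $\{\eta<1\}$.*

Thus the minimisers depend on $D$ only through the null sets of $P$ and $Q$. For the class of all scorers, $\ell^*=\inf\phi$ on $\{\eta=1\}$. If also $\phi(v)>\phi(0)$ for $v<0$, we recover Menon (2019, Proposition 1) without finiteness of $\mathcal X$.

*Example 1* Let $\mathcal F$ be the 1-Lipschitz functions on $\mathbb R^d$, and use the empirical distribution. The largest member of $\mathcal F$ with $b(f)\le 0$ is $f(x)=\min_j|x-x_j^-|$. It minimises the empirical risk for every loss, including the 0-1 loss, although it ignores the positives. It tends to zero on the support of $Q$, but its scores are largest where the negatives are sparse.

Hilbert norm balls are not closed under maxima, and $\hat f$ does depend on the positives. We will see that the preference for sparse regions nonetheless remains.

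### 3.2 The local problem

Seen from a noisy point at the scale of the gaps between samples, the data look like two Poisson processes. The positives push the scorer up, while the negatives act as obstacles.

**Definition 1** Let $\Xi^+,\Xi^-\subset\mathbb R^d$ be disjoint and locally finite, and let $u\in H^s_{\rm loc}(\mathbb R^d)$. A compactly supported $\psi\in H^s$ is *admissible* if $u+\psi\le0$ on $\Xi^-$. We call $u$ an *equilibrium* if

- **(E1)** $u\le0$ on $\Xi^-$;
- **(E2)** $\int\nabla^su\cdot\nabla^s\psi\ge\sum_{y\in\Xi^+}\psi(y)$ for every admissible $\psi$;
- **(E3)** $\int_{\square_L}|u|=O(L^{d+1/4})$ as $L\to\infty$.

**Lemma 1** *Pick $\rho\in(0,1)$. Let $\Xi^+,\Xi^-$ be independent Poisson processes of intensities $\rho$ and $1-\rho$. Almost surely there is exactly one equilibrium $u$. The random variable $U_\rho\doteq u(0)$ satisfies*

$$(\forall\delta>0)\quad\mathbb P(0<U_\rho<\delta)>0,\tag{2}$$

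*and it has no atoms if $d\ge2$.*

*Example 2* For $d=s=1$, let $u$ vanish on $\Xi^-$ and solve $-u''=\sum_{y\in\Xi^+}\delta_y$ between consecutive negatives. Then $u\ge0$, so $u''$ has non-negative mass at each negative, which gives (E2). If $-a<0<b$ are the negatives adjacent to the origin, then

$$u(0)=\sum_{y\in\Xi^+\cap(-a,b)}\frac{(a+\min(y,0))\,(b-\max(y,0))}{a+b}.$$

This has finite mean $\rho/(2(1-\rho)^2)$, so (E3) follows from the ergodic theorem. Hence the display is $U_\rho$. In particular, $U_\rho\ge0$ and $\mathbb P(U_\rho=0)=(1-\rho)^2$.

### 3.3 The limit law

Suppose that $\phi'(0)$ exists and is negative. Define the rescaled score and its proposed limit by

$$V_N(x)\doteq\frac{\pi\,\lambda_NN^{2s/d}}{|\phi'(0)|}\big(\hat f(x)-\hat b\big),\qquad V(x)\doteq m(x)^{1-2s/d}\,U_{\eta(x)},$$

where the variables $U$ attached to distinct points are independent.

**Proposition 2** *Pick any distribution $D$ on $\mathbb R^d\times\{\pm1\}$ and any loss with $\phi'(0)<0$. Suppose that*

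$$\lambda_N\to0\qquad\text{and}\qquad\lambda_NN^{2s/d}\to\infty.\tag{3}$$

*(a) If $\phi$ is convex, then for any distinct noisy points $x_1,\dots,x_k$,*

$$\big(V_N(x_1),\dots,V_N(x_k)\big)\Longrightarrow\big(V(x_1),\dots,V(x_k)\big).$$

*Here $\lambda_N$ may depend on the sample, with (3) holding in probability.*

*(b) Suppose instead that $\phi$ is continuously differentiable near $0$, that $D$ is noisy, and that $\lambda_N$ is deterministic. Let $\mathsf X_1,\dots,\mathsf X_k\sim M$ be independent of each other and of $\mathsf S$. Then*

$$\mathbb E\,G\big((\mathsf X_i,V_N(\mathsf X_i))_{i\le k}\big)\to\mathbb E\,G\big((\mathsf X_i,V(\mathsf X_i))_{i\le k}\big)\tag{4}$$

*for every bounded measurable $G$ that is continuous in the score arguments.*

For noisy $D$, part (a) also gives (4), by dominated convergence.

### 3.4 Discussion of results

Proposition 2 proves the convergence to a trivial scorer anticipated by Menon (2019, §3.4), and shows that its exact rate is $(\lambda_NN^{2s/d})^{-1}$. Three features deserve comment.

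First, part (a) is local. Away from the points $x_i$, the distribution may have atoms, heavy tails or separable regions.

Second, the limit does not depend on the loss or on the regularisation schedule. The hinge, square-hinge, exponential and sigmoid losses all give the same limit. Condition (3) allows $\lambda_N=N^{-\alpha}$ for every $0<\alpha<2s/d$. For convex losses, the limit is also unchanged by cross-validation over any range whose endpoints satisfy (3).

Third, the proof adapts established tools. These are Caccioppoli inequalities (Giaquinta, 1983), iteration from large to small scales (Avellaneda and Lin, 1987), partitions into good cubes (Armstrong and Dario, 2018; see also Krieg and Sonnleitner, 2024), and local weak convergence (Aldous and Steele, 2004). Caffarelli and Mellet (2009) homogenise a related random obstacle problem for the Laplacian. Our obstacles are single points, and for $s\ge2$ there is no maximum principle. The key estimate, Lemma 4, shows that one-sided constraints at the negatives, together with the push from the positives, control a function from both sides.

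## 4 The risk of worse than trivial rankings

Since $V_N$ is an increasing affine function of $\hat f$, the two induce the same ranking. Throughout this section, $D$ is noisy, and $\phi,\lambda_N$ satisfy the hypotheses of either part of Proposition 2.

### 4.1 Inconsistency for every noisy distribution

**Proposition 3** *Suppose that $\eta$ is not $M$-almost everywhere constant. There is $c>0$, depending only on $D$ and $s$, such that*

$$\mathbb P\big(\mathrm{AUC}(\hat f)\le\mathrm{AUC}(\eta)-c\big)\to1 .$$

*If $d\ge2$, then $\mathrm{AUC}(\hat f)\to\mathbb P(V(\mathsf X)>V(\mathsf X'))$ in probability, for independent $\mathsf X\sim P$ and $\mathsf X'\sim Q$.*

### 4.2 The worst instances can come first

A change of coordinates on $\mathbb R^d$ preserves the law of $\eta(\mathsf X)$, and hence the best achievable ranking performance. It does alter $m$, which is enough to control the head of the learned list.

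**Proposition 4** *For every noisy $D$ and $\epsilon>0$, there are $\tau>0$ and a smooth diffeomorphism $T$ of $\mathbb R^d$ such that, for the distribution of $(T(\mathsf X),\mathsf Y)$ with $(\mathsf X,\mathsf Y)\sim D$,*

$$\mathbb P\big(\mathrm{Prec}_\tau(\hat f)\le\operatorname{ess\,inf}_M\eta+\epsilon\big)\to1 .$$

No scorer has precision below $\operatorname{ess\,inf}_M\eta$, so this bound is the strongest possible. With the Laplace kernel, almost the whole list can be reversed.

*Example 3* Let $d=s=1$ and $\delta\in(0,1/6)$. Let $M$ be uniform on each of two disjoint intervals $I$ and $J$. Give $I$ mass $1-\delta$ and $\eta=1-\delta^3$. Give $J$ mass $\delta$ and $\eta=1-\delta$. Then $P(J),Q(I)\le\delta$, so $\mathrm{AUC}(\eta)\ge1-2\delta$.

As $I$ shrinks, $V=U/m$ tends to zero on $I$. On $J$ it is positive with probability $1-\delta^2$, by Example 2. So for short enough $I$ we have $\mathbb P(V(\mathsf X)\ge V(\mathsf X'))<3\delta$, where $\mathsf X\sim P$ and $\mathsf X'\sim Q$. By Equation 11 in the appendix, $\mathrm{AUC}(\hat f)\le3\delta$ with probability tending to one.

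### 4.3 Discussion of results

The population analysis suggests that PTop minimisation degrades to random guessing. Our results show that it can do much worse. They also show that a non-constant learned scorer is no evidence that the defect has been avoided.

Rakhlin and Zhai (2019) and Buchholz (2022) proved that *interpolation* with kernels of this type is inconsistent for regression. The failure here occurs under regularisation, throughout the range (3).

## 5 Conclusion and future work

We determined the first non-constant term of the empirical PTop minimiser for Sobolev kernel scorers. At noisy instances it is a local Poisson noise, amplified where the data are sparse. The resulting ranking is inconsistent and can put the worst instances first.

Several questions remain. Our limit law requires an integer order $s$ and a loss that is differentiable at zero, so the 0-1 loss is covered only by Proposition 1 and Example 1. We have a closed form for $U_\rho$ only when $d=s=1$. It would also be useful to treat the Gaussian kernel, and the rectified risk of Menon (2019), whose Bayes-optimal scorer is constant on $\{\pi<\eta<1\}$.

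## References

Adam L, Mácha V, Šmídl V, Pevný T (2020) General framework for binary classification on top samples. arXiv:2002.10923

Agarwal S (2011) The infinite push: A new support vector ranking algorithm that directly optimizes accuracy at the absolute top of the list. In: SIAM International Conference on Data Mining

Aldous D, Steele JM (2004) The objective method: Probabilistic combinatorial optimization and local weak convergence. In: Probability on Discrete Structures, Springer

Armstrong S, Dario P (2018) Elliptic regularity and quantitative homogenization on percolation clusters. Communications on Pure and Applied Mathematics 71

Avellaneda M, Lin FH (1987) Compactness methods in the theory of homogenization. Communications on Pure and Applied Mathematics 40

Brenner SC, Scott LR (2008) The Mathematical Theory of Finite Element Methods, 3rd edn. Springer

Buchholz S (2022) Kernel interpolation in Sobolev spaces is not consistent in low dimensions. In: Conference on Learning Theory

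Caffarelli LA, Mellet A (2009) Random homogenization of an obstacle problem. Annales de l'Institut Henri Poincaré C 26

Clémençon S, Lugosi G, Vayatis N (2008) Ranking and empirical minimization of U-statistics. The Annals of Statistics 36

Giaquinta M (1983) Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems. Princeton University Press

Krieg D, Sonnleitner M (2024) Random points are optimal for the approximation of Sobolev functions. IMA Journal of Numerical Analysis 44

Li N, Jin R, Zhou ZH (2014) Top rank optimization in linear time. In: Advances in Neural Information Processing Systems

Menon AK (2019) The risk of trivial solutions in bipartite top ranking. Machine Learning 108

Nirenberg L (1959) On elliptic partial differential equations. Annali della Scuola Normale Superiore di Pisa 13

Rakhlin A, Zhai X (2019) Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. In: Conference on Learning Theory

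Rakotomamonjy A (2012) Sparse support vector infinite push. In: International Conference on Machine Learning

Rudin C (2009) The p-norm push: A simple convex ranking algorithm that concentrates at the top of the list. Journal of Machine Learning Research 10

Vapnik VN, Chervonenkis AY (1971) On the uniform convergence of relative frequencies of events to their probabilities. Theory of Probability and its Applications 16

## A Proofs of results in the main body

*Proof (of Proposition 1)* Let $\mathcal F_0=\{f\in\mathcal F:b(f)\le0\}$. By translation and monotonicity of $\phi$, the optimal risk is $\inf_{f\in\mathcal F_0}\mathbb E_P\,\phi(f)$, as in Menon (2019, Lemma 1).

The family $\{\phi\circ f:f\in\mathcal F_0\}$ contains the constant $\phi(0)$ and is closed under pairwise minima. It therefore contains a bounded sequence decreasing $P$-almost everywhere to $\ell^*$, so the optimal risk is $\mathbb E_P\,\ell^*$. Since $\phi(f-b(f))\ge\ell^*$ almost everywhere for every $f\in\mathcal F$, optimality is equivalent to equality.

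Finally, a $Q$-null subset of $\{\eta<1\}$ is $P$-null. Hence each $f\in\mathcal F_0$ has $\phi(f)\ge\phi(0)$ $P$-almost everywhere on that set, and $f=0$ attains equality. ∎

### A.1 Uniqueness of equilibria

Below, $c,C>0$ are constants that do not depend on $N$ or on the side of any cube. A *cutoff* is a smooth compactly supported $\zeta\colon\mathbb R^d\to[0,1]$.

We use two standard facts for $w\in H^s(\square)$, where $\square$ is a cube of side $r$ and all norms are taken over $\square$. The Gagliardo–Nirenberg inequality (Nirenberg, 1959) gives $\kappa=\kappa(s,d)$ such that, for $0<\epsilon\le1$,

$$\sum_{j<s}r^{j-s}\|\nabla^jw\|_2\le\epsilon\|\nabla^sw\|_2+C\epsilon^{-\kappa}r^{-s-d/2}\|w\|_1.\tag{5}$$

Since $s>d/2$, there is a polynomial $p$ of degree less than $s$ with

$$\|w-p\|_\infty\le Cr^{s-d/2}\|\nabla^sw\|_2\tag{6}$$

(Brenner and Scott, 2008, Chapter 4). We also use that $H^s(\square)$ embeds compactly into the continuous functions, and that $\|f\|_\infty\le C\|f\|_{\mathcal H}$.

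**Lemma 2** *If $g\in H^s_{\rm loc}$ satisfies (E3), and $\int\nabla^sg\cdot\nabla^s(\zeta g)\le0$ for every cutoff $\zeta$, then $g$ is constant.*

*Proof* Put $g_L=g(L\,\cdot)$ and $E(r)=\int_{\square_r}|\nabla^sg_L|^2$. For $1\le r<r'\le2$, take a cutoff that equals one on $\square_r$, is supported in $\square_{r'}$, and has $|\nabla^k\zeta|\le C(r'-r)^{-k}$ for $k\le s$. Apply the Leibniz rule, and then (5) with $\epsilon$ a small multiple of $(r'-r)^s$. For some $\kappa'=\kappa'(s,d)$, this gives

$$E(r)\le\frac{C\,E(r')^{1/2}}{(r'-r)^s}\sum_{j<s}\|\nabla^jg_L\|_{L^2(\square_{r'})}\le\frac12E(r')+\frac{C\|g_L\|^2_{L^1(\square_2)}}{(r'-r)^{\kappa'}}.$$

Iterate along $r_i=2-t^i$, where $t<1$ and $t^{\kappa'}>1/2$. The resulting geometric series converges, so $E(1)\le C\|g_L\|^2_{L^1(\square_2)}=O(L^{1/2})$. As $2s-d\ge1$,

$$\int_{\square_L}|\nabla^sg|^2=L^{d-2s}E(1)\to0 .$$

Thus $g$ is a polynomial, and (E3) forces it to be constant. ∎

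**Lemma 3** *Suppose that $\liminf_{L\to\infty}L^{-d}|\Xi^+\cap\square_L|>0$. Then there is at most one equilibrium. Any equilibrium vanishes at some point of $\Xi^-$ and is positive at some point of $\Xi^+$.*

*Proof* Let $u$ be an equilibrium, and suppose that $u<0$ on $\Xi^-$. Then every cutoff has an admissible positive multiple. Take $\zeta$ equal to one on $\square_{L/2}$ and supported in $\square_L$, with $|\nabla^{2s}\zeta|\le CL^{-2s}$. By (E2) and (E3),

$$|\Xi^+\cap\square_{L/2}|\le\int u\,(-\Delta)^s\zeta=O(L^{d+1/4-2s}).$$

This is a contradiction, so $u$ vanishes somewhere on $\Xi^-$.

Let $v$ be another equilibrium, and put $g=u-v$. For any cutoff $\zeta$, the function $-\zeta g$ is admissible for $u$, and $\zeta g$ is admissible for $v$. Adding the two instances of (E2) gives $\int\nabla^sg\cdot\nabla^s(\zeta g)\le0$. By Lemma 2, $g$ is constant. It is non-negative at a zero of $u$ in $\Xi^-$, and non-positive at a zero of $v$ in $\Xi^-$. Hence $u=v$.

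Finally, suppose that $u\le0$ on $\Xi^+$. Taking $\psi=-\zeta u$ in (E2) and applying Lemma 2 shows that $u$ is constant. Then (E2) fails for a cutoff that is positive at a point of $\Xi^+$ and vanishes on $\Xi^-$. ∎

### A.2 A coercivity estimate

Fix a noisy point $x$, and write $\rho=\eta(x)$ and $h=(Nm(x))^{-1/d}$. Choose $r_0\in(0,1]$ such that, on $x+\square_{r_0}$, both class densities are within a factor of two of their values at $x$.

Let $\Xi_N^+,\Xi_N^-$ be the images of the positives and negatives under $z\mapsto(z-x)/h$. By the Poisson limit theorem, they converge in law to independent Poisson processes of intensities $\rho$ and $1-\rho$. The convergence holds jointly, with independent limits, at finitely many distinct noisy points.

Write $w_+=\max(w,0)$ and $w_-=\max(-w,0)$. Call a number *dyadic* if it belongs to $\{1,2,4,\dots\}$.

**Lemma 4** *For any dyadic $L_0$, the following holds with probability at least $1-CL_0^{-1/4}$. For every dyadic $L\in[L_0,r_0/h]$, and every $w\in H^s(\square_L)$ with $w\le0$ on $\Xi_N^-\cap\square_L$,*

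$$\sum_{y\in\Xi_N^+\cap\square_L}\Big(2w_+(y)-\tfrac12w_-(y)\Big)\le-\frac\rho{16}\|w\|_1+CL^{d/2+1/8}\|\nabla^sw\|_2 .$$

*Proof* By equivalence of norms in finite dimension, there is an integer $K$ with the following property. When a cube is divided into $K^d$ equal cells, each polynomial $p$ of degree less than $s$ oscillates on each cell by at most $1/132$ of the mean of $|p|$ over the cube.

Call a cube of side $r$ *good* if each of its cells contains a point of $\Xi_N^-$, and contains between $\frac\rho4(r/K)^d$ and $4\rho(r/K)^d$ points of $\Xi_N^+$. By Chernoff's bound, a fixed cube of side $r\ge1$ in $\square_{r_0/h}$ is bad with probability at most $Ce^{-cr^d}$.

*One good cube.* Take $p$ from (6), and let $e=\|w-p\|_\infty$. On each cell, $w$ oscillates by at most

$$\sigma\doteq\frac{\|w\|_1}{132\,r^d}+3e .$$

Each cell contains a negative, so $w_+\le\sigma$ throughout the cube. Summing over the positives in the cube gives

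$$\sum w_+(y)\le4\rho\sigma r^d,\qquad\sum w_-(y)\ge\frac\rho4\big(\|w_-\|_1-\sigma r^d\big)\ge\frac\rho4\big(\|w\|_1-2\sigma r^d\big).$$

Therefore

$$\sum\Big(2w_+(y)-\tfrac12w_-(y)\Big)\le-\frac\rho8\|w\|_1+\frac{33}4\rho\sigma r^d\le-\frac\rho{16}\|w\|_1+Cr^{s+d/2}\|\nabla^sw\|_2.\tag{7}$$

*A partition into good cubes.* Suppose that $\square_L$ is good. Starting from it, split a cube into its $2^d$ children whenever its side exceeds one and all its children are good. This ends in a partition into good cubes, each of which has side one or has a bad child.

Let $W_L$ be the sum of $r^{2s+d}$ over all dyadic subcubes of $\square_L$ that have side $r=1$, or have side $r>1$ and a bad child. Summing (7) over the partition and using Cauchy–Schwarz proves the claimed inequality with $W_L^{1/2}$ in place of $L^{d/2+1/8}$. Moreover,

$$\mathbb E\,W_L\le L^d\Big(1+C\sum_{r\text{ dyadic}}r^{2s}e^{-cr^d}\Big)\le CL^d .$$

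So the probability that $\square_L$ is bad or $W_L>L^{d+1/4}$ is at most $CL^{-1/4}$. Summing over dyadic $L\ge L_0$ completes the proof. ∎

### A.3 Convergence to the equilibrium

Continue with the point $x$, and write $\lambda=\lambda_N$. Comparing (1) with $f=0$ gives

$$\lambda\|\hat f\|_{\mathcal H}^2\le2\phi(0),\qquad|\hat b|\le\|\hat f\|_\infty\le C\lambda^{-1/2}.\tag{8}$$

Define

$$a_N\doteq\frac{|\phi'(0)|\,h^{2s-d}}{\lambda n_+},\qquad u_N(y)\doteq\frac{\hat f(x+hy)-\hat b}{a_N},\qquad\theta_N\doteq\frac{c_0\hat b\,h^{2s}}{a_N}.$$

Then $1/a_N\le C\lambda h^{-2s}$ and $|\theta_N|\le C\lambda^{1/2}$. By (3), both $a_N$ and $\theta_N$ tend to zero in probability. Also $V_N(x)=(\pi N/n_+)\,m(x)^{1-2s/d}u_N(0)$, so it suffices to find the limit of $u_N(0)$.

Since $\phi$ is non-increasing, $\hat f$ also minimises

$$\frac1{n_+}\sum_i\phi\big(f(x_i^+)-\hat b\big)+\frac\lambda2\|f\|^2_{\mathcal H}\qquad\text{subject to }(\forall j)\ f(x_j^-)\le\hat b .$$

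Perturb $\hat f$ in the direction $a_N\psi((\cdot-x)/h)$, where $\psi$ is admissible for $u_N$ and $\Xi_N^-$. After division by $\lambda a_N^2h^{d-2s}$, the first-order condition reads

$$\int\nabla^su_N\cdot\nabla^s\psi+\sum_{k<s}c_kh^{2(s-k)}\int\nabla^ku_N\cdot\nabla^k\psi+\theta_N\int\psi\ \ge\sum_{y\in\Xi_N^+}F_y\,\psi(y),\tag{9}$$

where $F_y=\phi'(a_Nu_N(y))/\phi'(0)$. For convex $\phi$, the subdifferential sum rule gives (9) with $\phi'$ replaced by suitable subgradients. For general $\phi$, (9) holds whenever $\phi$ is differentiable at $a_Nu_N(y)$ for each $y\in\Xi_N^+$ in the support of $\psi$. In both parts of Proposition 2, $F_y\to1$ as $a_Nu_N(y)\to0$.

Put $\beta=2s+d$ and $\Phi_N(L)=\int_{\square_L}(|\nabla^su_N|^2+|u_N|)$. Consider the following condition at $x$.

**(H)** There are deterministic dyadic $L_N\to\infty$, with $hL_N\le r_0$, such that $\Phi_N(L_N)/L_N^\beta\to0$ in probability. Further, with probability tending to one, (9) holds for all admissible $\psi$ supported in $\square_{L_N}$, and the weights in that cube satisfy $F_y\le2$ when $u_N(y)>0$ and $F_y\ge1/2$ when $u_N(y)<0$.

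**Lemma 5** *Suppose that (H) holds at distinct noisy points $x_1,\dots,x_k$, along some sequence of values of $N$. Then each of the limiting Poisson configurations almost surely has a unique equilibrium. Along that sequence, the corresponding functions $u_N$ converge jointly in law, locally uniformly, to these independent equilibria.*

*Proof* The first three steps concern one point $x$.

*Step 1: one scale.* Work on the events in (H) and Lemma 4, and assume $|\theta_N|\le\rho/32$. Take a dyadic $L\in[L_0,L_N]$. Let $\zeta$ be a cutoff equal to one on $\square_{L/2}$ and supported in $\square_L$, with $|\nabla^k\zeta|\le CL^{-k}$ for $k\le s$. With norms over $\square_L$, put

$$e=\|\nabla^su_N\|_2,\qquad l=\sum_{j<s}L^{j-s}\|\nabla^ju_N\|_2,\qquad w=\zeta u_N .$$

The Leibniz rule gives $\|\nabla^sw-\zeta\nabla^su_N\|_2\le Cl$, and $L^{k-s}\|\nabla^kw\|_2\le Cl$ for $k<s$.

The function $\psi=-w$ is admissible, and $F_yw(y)\le2w_+(y)-\frac12w_-(y)$. So (9), Lemma 4 and $h\le1/L$ yield

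$$\int\zeta|\nabla^su_N|^2+\frac\rho{32}\int\zeta|u_N|\le C\big(el+l^2+L^{d/2+1/8}(e+l)\big).$$

Bound $l$ by (5) with a small fixed $\epsilon$, and use $e^2\le\Phi_N(L)$ and $\|u_N\|_1\le\Phi_N(L)$. Young's inequality gives

$$\Phi_N(L/2)\le\Big(2^{-\beta-2}+C_1\frac{\Phi_N(L)}{L^\beta}\Big)\Phi_N(L)+C_1L^{d+1/4}.\tag{10}$$

*Step 2: all scales.* Let $t_0=2^{-\beta-2}/C_1$. If $\Phi_N(L)\le t_0L^\beta$, then (10) gives

$$\Phi_N(L/2)\le2^{-\beta-1}\Phi_N(L)+C_1L^{d+1/4}\le t_0(L/2)^\beta,$$

provided that $L_0$ exceeds a fixed constant. By (H), the premise holds at $L_N$ with probability tending to one. It then holds at every dyadic scale down to $L_0$. Unrolling the first inequality gives

$$\Phi_N(L)\le t_0L^{\beta+1}/L_N+C_2L^{d+1/4}\qquad\text{for dyadic }L\in[L_0,L_N].$$

Thus, for all large $L_0$ and every fixed $L_1$,

$$\liminf_N\mathbb P\Big(\Phi_N(L)\le2C_2L^{d+1/4}\text{ for all dyadic }L\in[L_0,L_1]\Big)\ge1-CL_0^{-1/4}.$$

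By (5) and compact embedding, $(u_N)$ is tight for locally uniform convergence. The functional defining $\Phi_N(L)$ is lower semicontinuous in this topology. Letting $L_1\to\infty$ and then $L_0\to\infty$ shows that every subsequential limit $u$ almost surely lies in $H^s_{\rm loc}$ and satisfies (E3).

*Step 3: the limit is an equilibrium.* Pass to a subsequence and use Skorokhod's representation, so that $(\Xi_N^\pm,u_N,a_N,\theta_N)\to(\Xi^\pm,u,0,0)$ almost surely. Condition (E1) passes to the limit.

Let $\psi$ be admissible for $u$. Take a cutoff $\chi$ equal to one near the support of $\psi$. For $\delta>0$, take a smooth $\psi_\delta$ supported in $\{\chi=1\}$ and within $\delta/2$ of $\psi$, both uniformly and in $H^s$.

Then $\psi_\delta-\delta\chi$ is admissible for $u_N$ when $N$ is large. Indeed, outside the support of $\psi_\delta$ it is non-positive. Inside that support, the points of $\Xi_N^-$ approach points of $\Xi^-$, where $u+\psi_\delta-\delta\le-\delta/2$.

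Insert this smooth function in (9) and integrate by parts. The lower-order terms vanish in the limit, and $F_y\to1$ uniformly on its support. Letting $N\to\infty$ and then $\delta\to0$ proves (E2).

*Step 4: identification.* A Poisson configuration almost surely satisfies the hypothesis of Lemma 3. Hence the conditional law of $u$ given $\Xi^\pm$ is the point mass at the unique equilibrium. In particular, $u$ is a measurable function of $\Xi^\pm$ that does not depend on the subsequence.

Apply this to a joint subsequential limit at $x_1,\dots,x_k$. The limiting configurations are independent, and hence so are their equilibria. ∎

### A.4 Proofs of Proposition 2 and Lemma 1

*Proof (of Proposition 2(a))* We verify (H) at any noisy point. Let $L_N$ be the largest dyadic number with $hL_N\le r_0$. Convexity gives (9), with $F_y\le1$ when $u_N(y)>0$ and $F_y\ge1$ when $u_N(y)<0$. By (8) and $1/a_N\le C\lambda h^{-2s}$,

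$$\Phi_N(L_N)\le a_N^{-2}h^{2s-d}\|\hat f\|_{\mathcal H}^2+2a_N^{-1}L_N^d\|\hat f\|_\infty\le C(\lambda+\lambda^{1/2})L_N^\beta .$$

So (H) holds, and Lemma 5 applies. ∎

*Proof (of Lemma 1)* For existence and uniqueness, apply the preceding argument with the exponential loss to any distribution having a noisy point with $\eta(x)=\rho$.

Translates of equilibria are equilibria of the translated configurations, so $u$ is stationary. By Fubini's theorem, for a Borel set $B$ we have $\mathbb P(U_\rho\in B)=0$ if and only if $u^{-1}(B)$ is almost surely Lebesgue-null.

By Lemma 3, the continuous function $u$ takes the value zero and a positive value. Hence $\{0<u<\delta\}$ is open and non-empty, which proves (2).

Away from $\Xi^+\cup\Xi^-$, condition (E2) gives $\Delta^su=0$, so $u$ is real-analytic there. For $d\ge2$ this open set is connected. Since $u$ is not constant, each of its level sets is null, and so $U_\rho$ has no atoms. ∎

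*Proof (of Proposition 2(b))* Put $g=\hat f-\hat b$ and $\ell=\lambda^{1/(2s)}$. By (3), $\ell\to0$ and $N\ell^d\to\infty$.

Call a cube *regular* if both class densities are bounded above and away from zero on a neighbourhood of its closure. As $D$ is noisy, finitely many regular cubes cover all but an arbitrarily small part of $M$, and hence of $P$.

The sets $\{p>t\}$, for polynomials $p$ of degree less than $s$, form a VC class. For a cube $B$ of side $r$, let $Z_BNr^d$ be the largest deviation from its expectation of the number of positives, or of negatives, in $B\cap\{p>t\}$. The uniform law of large numbers of Vapnik and Chervonenkis (1971) gives $\mathbb EZ_B\to0$ when $r\to0$ and $Nr^d\to\infty$. This holds uniformly over cubes $B$ centred in a fixed regular cube.

*Step 1: few positives have $g>\delta$.* Fix $\delta>0$. Tile a regular cube by cubes $B$ of side $r$, chosen so that $Nr^d\to\infty$ and $r/\ell\to0$. Let $p_B$ approximate $g$ on $B$ as in (6), with error $e_B$. By (8),

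$$\sum_Br^de_B^2\le Cr^{2s}/\lambda\to0 .$$

So the tiles with $e_B>\delta/2$ have vanishing total volume. Each of them holds at most $(C+Z_B)Nr^d$ positives.

On any other tile, $\{g>\delta\}\subset\{p_B>\delta/2\}$, and the latter set contains no negative. Its expected number of negatives is therefore at most $Z_BNr^d$. As the class densities are comparable, it holds at most $CZ_BNr^d$ positives. Summing over tiles and regular cubes shows that the fraction of positives with $g>\delta$ tends to zero in probability.

*Step 2: the norm is small.* Comparing (1) with $f=0$ and using Step 1 gives

$$\frac1{n_+}\sum_i\big(\phi(g(x_i^+))-\phi(0)\big)_++\frac\lambda2\|\hat f\|_{\mathcal H}^2\le\phi(0)-\phi(\delta)+o_{\mathbb P}(1).$$

Since $\delta$ is arbitrary, the left side tends to zero in probability. Also $\phi(-\delta)>\phi(0)$ for every $\delta>0$. Hence the fraction of positives with $|g|>\delta$ tends to zero in probability.

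*Step 3: local smallness.* Consider the two quantities

$$\ell^{2s-d}\int_{x+\square_\ell}|\nabla^s\hat f|^2\qquad\text{and}\qquad\frac{|\{i:x_i^+\in x+\square_\ell,\ |g(x_i^+)|>\delta\}|}{N\ell^d}.$$

By Step 2, their integrals over $x$ tend to zero in probability. So both quantities tend to zero in probability when $x$ is drawn uniformly from a regular cube, independently of $\mathsf S$.

With probability tending to one, (6) now gives a polynomial $p$ within $\delta$ of $g$ on $x+\square_\ell$. The set $\{|p|>2\delta\}$ holds $o_{\mathbb P}(N\ell^d)$ positives of that cube. By the VC bound, it occupies a vanishing fraction of the cube's volume.

A polynomial of degree less than $s$ that is bounded by $2\delta$ on half of a cube is bounded by $C\delta$ on all of it, by compactness of the unit sphere of such polynomials. Since $\delta$ is arbitrary, $\sup_{x+\square_\ell}|g|\to0$ in probability.

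*Step 4: conclusion.* By a diagonal argument over countably many regular cubes, every subsequence of $N$ has a further subsequence along which, for $M$-almost every fixed $x$,

$$\epsilon_N(x)\doteq\sup_{x+\square_\ell}|g|+\ell^{2s-d}\int_{x+\square_\ell}|\nabla^s\hat f|^2\to0\quad\text{in probability}.$$

At such a noisy point, let $L_N$ be the largest dyadic number with $hL_N\le\ell$. Since $1/a_N\le C(\ell/h)^{2s}$, we obtain $\Phi_N(L_N)\le C\epsilon_N(x)L_N^\beta$. Since $\phi$ is continuously differentiable near zero, with probability tending to one (9) holds on $\square_{L_N}$ with every $F_y\in[1/2,2]$.

Thus (H) holds. Lemma 5 and dominated convergence give (4) along the further subsequence, and therefore along the whole sequence. ∎

### A.5 Proofs of Propositions 3 and 4

Applying (4) with $k$ and with $2k$ test points gives convergence of the first two moments of the conditional expectation given $\mathsf S$. By independence of the limits, its variance tends to zero. Hence, in probability,

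$$\mathbb E\big[G\big((\mathsf X_i,V_N(\mathsf X_i))_{i\le k}\big)\,\big|\,\mathsf S\big]\to\mathbb E\,G\big((\mathsf X_i,V(\mathsf X_i))_{i\le k}\big).\tag{11}$$

By monotone approximation, the corresponding asymptotic lower bound holds for indicators of open conditions on the scores, and the upper bound holds for closed conditions. The test points may also be drawn from $P$ or $Q$, since these have bounded densities with respect to $M$.

*Proof (of Proposition 3)* For independent $\mathsf X,\mathsf X'\sim M$, the excess ranking risk formula (Clémençon et al, 2008) gives

$$\mathrm{AUC}(\eta)-\mathrm{AUC}(f)\ge\frac1{\pi(1-\pi)}\,\mathbb E\Big[\big(\eta(\mathsf X)-\eta(\mathsf X')\big)_+\mathbf 1\{f(\mathsf X)<f(\mathsf X')\}\Big].$$

Apply this to $f=V_N$. By (2) and independence, $\mathbb P(0<V(x)<V(x'))>0$ for all distinct noisy $x,x'$. Since $\eta$ is not almost everywhere constant, the right side with $V$ in place of $f$ is strictly positive. By (11), the first claim holds with $c$ equal to half of this value.

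For $d\ge2$, Lemma 1 shows that the limiting scores tie with probability zero. The lower and upper bounds from (11) then coincide, which proves the second claim. ∎

*Proof (of Proposition 4)* Choose a noisy point $x_0$ and an open ball $B$ around it, of radius $r_1$, on which $\eta\le\operatorname{ess\,inf}_M\eta+\epsilon/2$. Let $\chi\colon[0,\infty)\to[0,1]$ be smooth, equal to one near zero, and positive exactly on $[0,r_1)$. For $t>0$, let $T_t$ be the radial map about $x_0$ that sends radius $r$ to

$$\Big(r^d+td\int_0^r\chi(z)z^{d-1}\,\mathrm dz\Big)^{1/d}.$$

This is a smooth diffeomorphism with Jacobian determinant $J_t(x)=1+t\chi(|x-x_0|)$. The transformed distribution is noisy, and its limiting score at $T_t(x)$ is $J_t(x)^{2s/d-1}V(x)$. Outside $B$, this equals $V(x)$.

For $\mathsf X\sim M$, put $\tau=\frac12\mathbb P(\mathsf X\in B,\ V(\mathsf X)>0)$, which is positive by (2). Choose $v>0$ with $\mathbb P(V(\mathsf X)\ge v)<\epsilon\tau/2$. Since $2s/d>1$, we may then choose $t$ so large that

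$$\mathbb P\big(\mathsf X\in B,\ J_t(\mathsf X)^{2s/d-1}V(\mathsf X)>v\big)>\tau .$$

Apply (11) to the transformed distribution. With probability tending to one, the set $\{V_N>v\}$ has mass greater than $\tau$, and its part outside $T_t(B)$ has mass less than $\epsilon\tau/2$. The highest-scoring fraction $\tau$ lies in this set. Its precision is therefore at most $\operatorname{ess\,inf}_M\eta+\epsilon/2+\epsilon/2$. ∎
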